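# One-bit Compressed Sensing with a Finite Alphabet: The Limits of Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-bit compressed sensing (1-bit CS) with an unknown link function, non-Gaussian measurements can leave an error that persists as the sample size $n$ grows. Chen and Banerjee showed that scaling down the measurement vectors trades this error against variance. We determine how far the trade can be pushed when the matrix entries take $q$ values and the link is smooth with positive slope at the origin. For every fixed $q$-letter alphabet, fixed dimension $p$ and fixed sparsity $k\ge2$, the minimax $\ell_2$ error at the best scale is of order $n^{-1/2+1/(4q-2)}$ once the link has $2q-1$ bounded derivatives. A closed-form estimator attains this rate, and neither analytic links nor adaptive measurements improve it. If the shape of the alphabet may also depend on $n$, the loss in the exponent for analytic links falls from order $1/q$ to order $1/q^2$. For each fixed $q\ge8$, we give an alphabet and a closed-form estimator with error $O((k\log p/n)^{1/2-9/q^2})$. Conversely, every $q$-letter alphabet chosen deterministically in advance incurs error $\Omega(n^{-1/2+1/(2q^2-2)})$.

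## 1 Introduction

One-bit compressed sensing (1-bit CS) (Boufounos & Baraniuk, 2008) recovers a sparse signal from measurements that have each been reduced to a single bit. Its appeal is simple hardware, and the same consideration favors measurement matrices whose entries take only a few values.

Earlier work differs in what it assumes about the noise and the matrix. In the model of Plan & Vershynin (2013), the bit $y_i$ has mean $\theta(\langle\mathbf u_i,\mathbf x^*\rangle)$, where $\mathbf x^*\in\mathbb R^p$ is a $k$-sparse unit vector and the *link* $\theta$ is unknown. With Gaussian $\mathbf u_i$, the error can be made $O(\sqrt{d/n})$, where $d=k\log(ep/k)$ (Plan et al., 2017). Other distributions can be handled if they have a known smooth density (Yang et al., 2017), or if a designed dither precedes a sign quantizer (Dirksen & Mendelson, 2021). For general sub-Gaussian entries and an unknown link, the bounds contain an irreducible term (Ai et al., 2014; Goldstein & Wei, 2019). Some such term is necessary, because single-index models with discrete regressors are in general not identified (Bierens & Hartog, 1988; see also Komarova, 2013).

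Chen & Banerjee (2015) observed that multiplying the matrix by a small factor $s$ shrinks the irreducible error of their $k$-support norm estimator, since a smooth link is nearly linear near zero. For fixed $k$ and $p$, their Theorems 5 and 8 give an error $O(\sqrt s+1/(s\sqrt n))$, which is $O(n^{-1/6})$ at the best scale. Applying the later bounds of Goldstein & Wei (2019) to the link $\theta(s\,\cdot)$ improves this to $O(n^{-1/4})$. Neither paper gives a lower bound for the trade-off.

In this paper, we find the limit of scaling for every finite alphabet, and then show how to go beyond it.

- **Scaled alphabets.** Fix an alphabet with $q$ letters, let the link have $r\ge2$ bounded derivatives and positive slope at zero, and put $\rho=\min\{r,2q-1\}$. For fixed $p\ge k\ge2$, the minimax error at the best scale is of order $n^{-(\rho-1)/(2\rho)}$. For symmetric alphabets, non-adaptive designs and $r\le2q-1$, it is of order $(d/n)^{(r-1)/(2r)}$ uniformly in $k$, $p$ and $n\ge d$.
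- **Arbitrary alphabets.** Let the link be analytic, let $q\ge8$, and allow the $q$ letters to be any deterministic functions of $n,k,p$. Then the best exponent of $1/n$ lies between $\frac12-\frac9{q^2}$ and $\frac12-\frac1{2q^2-2}$.

The exponent $(r-1)/(2r)$ is familiar from gradient estimation with noisy function values (Fabian, 1967; Polyak & Tsybakov, 1990). For two letters, our bias calculation is essentially that of Spall (1992). To our knowledge, the minimax saturation at $2q-1$ and the $1/q^2$ law are new.

Section 2 gives the model and the first estimator. Sections 3 and 4 analyze scaled and arbitrary alphabets. Section 5 contains examples, and Section 6 concludes.

## 2 1-bit CS with a Finite Alphabet

Let $2\le k\le p$, $d=k\log(ep/k)$, and $\mathcal S_k=\{\mathbf x\in\mathbb R^p:\|\mathbf x\|_0\le k,\ \|\mathbf x\|_2=1\}$. The signal $\mathbf x^*$ lies in $\mathcal S_k$, so $k$ may exceed its true sparsity. The matrix $\mathbf U$ has rows $\mathbf u_1,\dots,\mathbf u_n$. Given $\mathbf u_i$, the past, and any randomness used by the designer, the bit $y_i\in\{\pm1\}$ has mean $\theta(\langle\mathbf u_i,\mathbf x^*\rangle)$.

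For $r\in\{2,3,\dots,\infty\}$, the unknown link belongs to
$$\Theta_r=\Big\{\theta\in C^r(\mathbb R):\ \theta'(0)\ge\tfrac14,\ \ \|\theta^{(l)}\|_\infty\le2^l\,l!\ \text{ for all integers }0\le l\le r\Big\}.$$
The class $\Theta_2$ corresponds to the assumption of Chen & Banerjee (2015, Theorem 8), with the constants fixed. The links in $\Theta_\infty$ are analytic and include the logistic link $\theta_0(t)=\tanh(t/2)$.

A *scheme* is a possibly randomized design together with an estimator. For a finite set $A\subset\mathbb R$, let $\mathcal E_r(A)$ be the infimum of all $\varepsilon$ for which some non-adaptive scheme with entries in $A$ satisfies
$$\mathbb P\{\|\hat{\mathbf x}-\mathbf x^*\|_2\le\varepsilon\}\ge0.9\qquad\text{for all }\mathbf x^*\in\mathcal S_k,\ \theta\in\Theta_r .$$
Define $\mathcal E_r^{\rm ad}(A)\le\mathcal E_r(A)$ in the same way, allowing $\mathbf u_i$ to depend on earlier bits. Both quantities are nonincreasing in $r$.

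Our first estimator rests on the fact that every alphabet supports an approximate Stein identity. For $|A|=q\ge2$, put $\omega(t)=\prod_{a\in A}(t-a)$, and define a distribution and a score on $A$ by
$$\pi_A(a)\propto\frac1{\omega'(a)^2},\qquad\psi(a)=\frac{\omega''(a)}{\omega'(a)}=\sum_{b\in A\setminus\{a\}}\frac2{a-b}.$$

**Lemma 1** *Let $\xi\sim\pi_A$. Then $\mathbf E[\psi(\xi)f(\xi)]=\mathbf E[f'(\xi)]$ for every polynomial $f$ of degree at most $2q-2$. Consequently, for $2\le\rho\le2q-1$ and $f\in C^\rho(\mathbb R)$,*
$$\big|\mathbf E[\psi(\xi)f(\xi)]-\mathbf E[f'(\xi)]\big|\le C_A\|f^{(\rho)}\|_\infty .$$

*Proof:* The rational function $f/\omega^2$ is $O(|z|^{-2})$ at infinity, so its residues sum to zero. Its residue at $a$ is $(f'(a)-\psi(a)f(a))/\omega'(a)^2$. This gives the identity. For the inequality, subtract from $f$ its Taylor polynomial of degree $\rho-1$ at zero. ■

Draw $\xi_{ij}$ independently from $\pi_A$ and measure with $u_{ij}=s\xi_{ij}$. The estimator is
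$$\hat{\mathbf x}\in\arg\max_{\mathbf x\in\mathcal S_k}\langle\mathbf z,\mathbf x\rangle,\qquad z_j=\frac1n\sum_{i=1}^ny_i\psi(\xi_{ij}).\tag{1}$$
It keeps the $k$ entries of $\mathbf z$ of largest magnitude and normalizes. This is the closed form of Chen & Banerjee (2015), with the entries replaced by scores as in Yang et al. (2017).

## 3 Recovery Analysis: Scaled Alphabets

In this section, $A$ is a fixed alphabet with $q\ge2$ letters and $\rho=\min\{r,2q-1\}$. Positive constants $c,C$ depend only on $A$ and $r$, and may change from line to line.

**Theorem 2** *Let $\mathbf x^*\in\mathcal S_k$, $\theta\in\Theta_r$, $\alpha\ge1$ and $s=((d+\alpha)/n)^{1/(2\rho)}$. If $s(1+\sqrt k\,|\mathbf E\xi|)\le c$, then with probability at least $1-e^{-\alpha}$ the estimator (1) satisfies*
$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le C\Big(\frac{d+\alpha}n\Big)^{\frac{\rho-1}{2\rho}}.$$

*Proof:* Let $\lambda=\mathbf E\theta'(\langle\mathbf u_1,\mathbf x^*\rangle)$. We have $\|\theta''\|_\infty\le8$ and $\mathbf E|\langle\mathbf u_1,\mathbf x^*\rangle|\le Cs(1+\sqrt k|\mathbf E\xi|)$, so $\lambda\ge1/8$.

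Condition on all entries of $\mathbf u_1$ except the $j$-th, and let $Z$ be their contribution to the inner product. Apply Lemma 1 to $f(a)=\theta(sx_j^*a+Z)$ and average over $Z$. This gives $|\mathbf Ez_j-s\lambda x_j^*|\le C(s|x_j^*|)^\rho$, and hence
$$\|\mathbf E\mathbf z-s\lambda\mathbf x^*\|_2\le Cs^\rho .$$

Lemma 1 with $f=1$ shows that $\psi(\xi)$ is centered. Since $|y_i|=1$, the variable $y_i\sum_jv_j\psi(\xi_{ij})$ has sub-Gaussian norm at most $C$ for each unit vector $\mathbf v$. Take a $1/2$-net of the unit sphere on each support of size $\min\{2k,p\}$. These nets have at most $e^{Cd}$ points in total. By a union bound, with probability at least $1-e^{-\alpha}$,
$$\langle\mathbf z-\mathbf E\mathbf z,\mathbf v\rangle\le C\sqrt{(d+\alpha)/n}=Cs^\rho$$
for all $2k$-sparse unit vectors $\mathbf v$. Finally, $\langle\mathbf z,\hat{\mathbf x}-\mathbf x^*\rangle\ge0$ gives
$$\frac{s\lambda}2\|\hat{\mathbf x}-\mathbf x^*\|_2^2\le\langle\mathbf z-s\lambda\mathbf x^*,\hat{\mathbf x}-\mathbf x^*\rangle\le Cs^\rho\|\hat{\mathbf x}-\mathbf x^*\|_2 .\qquad■$$

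**Remark** If $A=-A$, then $\mathbf E\xi=0$ and the condition reads $n\ge C(d+\alpha)$.

For the lower bounds we perturb the argument of the logistic link, writing $\theta_g(t)=\theta_0(t+g(t))$. For $g$ analytic on the strip $\Omega=\{|\operatorname{Im}z|<1/2\}$ and real on $\mathbb R$, let
$$\|g\|=|g(0)|+\sup_\Omega|g'| .$$
We use repeatedly that $|\tanh z|\le\min\{1,2|z|\}$ when $|\operatorname{Im}z|\le\pi/4$.

**Lemma 3** *(a) If $\|g\|\le1/4$, then $\theta_g\in\Theta_\infty$. For finite $r$, there is $c_r>0$ such that $\theta_g\in\Theta_r$ whenever $g\in C^r(\mathbb R)$, $g(0)=0$ and $\|g^{(l)}\|_\infty\le c_r$ for $1\le l\le r$.*

*(b) Let $B\subset\mathbb R$ be finite and $\theta_g\in\Theta_r$. Suppose unit vectors $\mathbf x,\mathbf x'\in\mathbb R^2$ satisfy*
$$|g(\langle\mathbf u,\mathbf x\rangle)-\langle\mathbf u,\mathbf x'-\mathbf x\rangle|\le n^{-1/2}\qquad\text{for all }\mathbf u\in B^2.\tag{2}$$
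*Then $\mathcal E_r^{\rm ad}(B)\ge\|\mathbf x-\mathbf x'\|_2/2$.*

*Proof:* (a) On $\Omega$ we have $|\operatorname{Im}(z+g(z))|\le5/8$, so $|\theta_g|\le1$. Cauchy's estimate gives the derivative bounds. Also $\theta_g'(0)\ge\frac38(1-\tanh^2\frac18)>\frac14$.

For finite $r$, Cauchy's estimate gives $\|\theta_0^{(l)}\|_\infty\le(2/\pi)^ll!$. By the chain rule, $\theta_g^{(l)}(t)$ differs from $\theta_0^{(l)}(t+g(t))$ by $O_r(c_r)$. Since $\theta_g'(0)=(1+g'(0))/2$, a small $c_r$ suffices.

(b) Pad both vectors with zeros, and compare the models $(\mathbf x,\theta_g)$ and $(\mathbf x',\theta_0)$. A bit with mean $\theta_0(t)$ has log-odds $t$. The Kullback–Leibler divergence between bits with log-odds $t$ and $t'$ is at most $(t-t')^2/8$. By (2) and the chain rule, the two laws of the transcript of any adaptive scheme have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. A scheme with $\varepsilon<\|\mathbf x-\mathbf x'\|_2/2$ would force this distance to be at least $0.8$. ■

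The next lemma provides analytic interpolants whose norm does not depend on the positions of the nodes. Write $\|R\|_{C^l}=\max_{0\le j\le l}\|R^{(j)}\|_\infty$.

**Lemma 4** *Let $R:\mathbb R\to\mathbb R$ be smooth with $\|R\|_{C^{N-1}}<\infty$, and let $T\subset\mathbb R$ have at most $N$ points. There is $G$ with $G=R$ on $T$ and $\|G\|\le C_N\|R\|_{C^{N-1}}$.*

*Proof:* By Cauchy's estimate, it suffices to find an interpolant that is real on $\mathbb R$, and analytic and bounded by $C_N\|R\|_{C^{N-1}}$ on $|\operatorname{Im}z|<3/4$. We use induction on $N$. For $N=1$, take a constant. Otherwise pick $t_1\in T$ and set
$$R_1(t)=\frac{R(t)-R(t_1)}{\tanh(t-t_1)}=\frac{t-t_1}{\tanh(t-t_1)}\int_0^1R'(t_1+v(t-t_1))\,dv .$$
Differentiate the first expression where $|t-t_1|\ge1$ and the second elsewhere. This gives $\|R_1\|_{C^{N-2}}\le C_N\|R\|_{C^{N-1}}$. If $G_1$ interpolates $R_1$ on $T\setminus\{t_1\}$, take $G(z)=R(t_1)+\tanh(z-t_1)G_1(z)$. ■

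**Theorem 5** *Let $(\mathcal R,D)$ stand for either $(\mathcal E,d)$ or $(\mathcal E^{\rm ad},1)$. For every scale $s>0$, the following hold:*

- *If $r<\infty$ and $n\ge D$, then $\mathcal R_r(sA)\ge c\,(D/n)^{\frac{r-1}{2r}}$.*
- *If $n\ge D^2$, then $\mathcal R_\infty(sA)\ge c\,D^{-\frac1{4q-2}}(D/n)^{\frac{q-1}{2q-1}}$.*

*Proof:* **Step 1: small scales.** We show that
$$\mathcal R_\infty(sA)\ge c\min\{1,\ s^{-1}\sqrt{D/n}\}.\tag{3}$$
In the adaptive case, apply Lemma 3(b) with $g=0$.

In the non-adaptive case we use Fano's inequality, in the spirit of Candès & Davenport (2013). Put $k'=k-1$ and $p'=p-1$. At least $(2p'/k')^{k'}$ vectors in $\mathbb R^{p'}$ have exactly $k'$ nonzero entries, each equal to $\pm1/\sqrt{k'}$. At most $(3ep'/(c_0^2k'))^{c_0^2k'}$ of them lie within distance $c_0$ of a given one. For a small absolute $c_0$, greedy selection therefore gives a $c_0$-separated family $\mathcal V$ with $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge cd$.

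For a random diagonal sign matrix $\Sigma$ and $\mathbf v\in\mathcal V$, we have $\mathbf E\|\mathbf U(0,\Sigma\mathbf v)\|_2^2\le Cns^2$. Fix a $\Sigma$ for which this bound holds on average over $\mathbf v$ and $\mathbf U$. Use the link $\theta_0$ and the signals $(\sqrt{1-\Delta^2},\Delta\Sigma\mathbf v)$, with $\mathbf v$ uniform on $\mathcal V$. Comparing with the law generated by $(\sqrt{1-\Delta^2},\mathbf 0)$, the mutual information between $\mathbf v$ and the data is at most $Cns^2\Delta^2$. By Fano's inequality, identifying $\mathbf v$ with probability $0.9$ requires information at least $0.4\log|\mathcal V|$. Taking $\Delta=c\min\{1,s^{-1}\sqrt{d/n}\}$ proves (3).

**Step 2: identical laws.** Fix a unit $\mathbf x\in\mathbb R^2$ for which $\mathbf a\mapsto\langle\mathbf a,\mathbf x\rangle$ is injective on $A^2\cup\{\mathbf 0\}$. Let $\mathbf x'$ be a unit vector at distance $\Delta\le1$ from $\mathbf x$. Applying Lemma 4 to a linear combination of fixed bump functions gives $G$ with $\|G\|\le C\Delta$ and
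$$G(\langle\mathbf a,\mathbf x\rangle)=\langle\mathbf a,\mathbf x'-\mathbf x\rangle\qquad\text{for }\mathbf a\in A^2\cup\{\mathbf 0\}.$$
For $g(t)=sG(t/s)$, we have $g(0)=0$, and the left side of (2) vanishes on $(sA)^2$. If $s\ge1$, then $\|g\|\le C\Delta$. If $s\le1$, Cauchy's estimate gives $\|g^{(l)}\|_\infty\le C\Delta s^{1-l}$ for $1\le l\le r<\infty$. Lemma 3 yields
$$\mathcal E_\infty^{\rm ad}(sA)\ge c\quad(s\ge1),\qquad\mathcal E_r^{\rm ad}(sA)\ge cs^{r-1}\quad(s\le1,\ r<\infty).\tag{4}$$

**Step 3: nearly 1-sparse signals.** Let $s\le1$ and define the Hermite interpolant
$$H(z)=\sum_{a\in A}\tanh(z-sa)\prod_{b\in A\setminus\{a\}}\frac{\tanh^2(z-sb)}{\tanh^2(sa-sb)} .$$
Then $H(sa)=0$ and $H'(sa)=1$ for all $a\in A$. The denominator of each summand is at least $cs^{2q-2}$, so $\|H\|\le Cs^{2-2q}$. Let $L=\max_{a\in A}|a|$. Within complex distance $s/2$ of $[-2Ls,2Ls]$ we have $|H|\le Cs$. Hence $|H''|\le C/s$ on that interval.

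Take $g=\kappa H$, with $\kappa=cs^{2q-2}\le1$ small enough that $\|g\|\le1/4$. For $0<\eta\le1/4$, put
$$\eta'=(1+\kappa)\eta,\qquad\mathbf x=(\sqrt{1-\eta^2},\eta),\qquad\mathbf x'=(\sqrt{1-\eta'^2},\eta').$$
If $\mathbf u=s(a,b)$, then $\langle\mathbf u,\mathbf x\rangle=sa+s\eta b+O(s\eta^2)$. Expanding $H$ at $sa$, and computing the second quantity directly,
$$g(\langle\mathbf u,\mathbf x\rangle)=\kappa s\eta b+O(\kappa s\eta^2),\qquad\langle\mathbf u,\mathbf x'-\mathbf x\rangle=\kappa s\eta b+O(\kappa s\eta^2).$$
Thus (2) holds for $\eta=c\min\{1,(s^{2q-1}\sqrt n)^{-1/2}\}$. Since $\|\mathbf x-\mathbf x'\|_2\ge\kappa\eta$,
$$\mathcal E_\infty^{\rm ad}(sA)\ge c\min\{s^{2q-2},\ s^{q-3/2}n^{-1/4}\}\qquad(s\le1).\tag{5}$$

**Step 4: all scales.** For the first claim, use (3) when $s\le(D/n)^{1/(2r)}$ and (4) otherwise.

For the second claim, let $s_*=(D^2/n)^{1/(4q-2)}\le1$. At $s=s_*$, the minima in (3) and (5) both equal
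$$s_*^{2q-2}D^{-1/2}=D^{-\frac1{4q-2}}(D/n)^{\frac{q-1}{2q-1}} .$$
The first minimum is nonincreasing in $s$ and the second is increasing. Use (3) for $s\le s_*$, (5) for $s_*\le s\le1$, and (4) for $s\ge1$. ■

**Corollary 6** *For fixed $k$ and $p$, both $\inf_s\mathcal E_r(sA)$ and $\inf_s\mathcal E_r^{\rm ad}(sA)$ are of order $n^{-(\rho-1)/(2\rho)}$ as $n\to\infty$. If $A=-A$ and $r\le2q-1$, then uniformly in $k$, $p$ and $n\ge d$,*
$$\inf_{s>0}\mathcal E_r(sA)\asymp(d/n)^{\frac{r-1}{2r}} .$$

*Proof:* Combine Theorem 5 with Theorem 2 at $\alpha=3$. If $A=-A$ and the condition of Theorem 2 fails, then $d/n\ge c$ and the trivial bound $2$ suffices. ■

**Remark** With only two derivatives, as assumed by Chen & Banerjee (2015), the exact exponent is $1/4$ for every alphabet. Further derivatives help only up to order $2q-1$. The reason appears in Step 3. For a nearly 1-sparse signal, the data essentially reveal only the value and slope of the link at each letter, and $2q$ such numbers can be matched at degree $2q-1$. Lemma 1 is the linear relation that prevents this at lower degree.

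## 4 Recovery Analysis: Arbitrary Alphabets

We now allow the ratios between letters to depend on $n$. Constants in this section depend only on the number of letters. We begin with a bound that holds for every alphabet.

**Theorem 7** *Let $q\ge2$. For every $A\subset\mathbb R$ with $1\le|A|\le q$ and every $n\ge1$,*
$$\mathcal E_\infty^{\rm ad}(A)\ge c_q\,n^{-\frac12+\frac1{2q^2-2}} .$$

*Proof:* Put $N=q^2$ and $h=n^{-1/(2N-2)}$. Differences of points of $A^2\cup\{\mathbf 0\}$ span at most $\binom{N+1}2$ directions. Hence some unit $\mathbf x\in\mathbb R^2$ satisfies $|\langle\mathbf u-\mathbf u',\mathbf x\rangle|\ge c\|\mathbf u-\mathbf u'\|_2$ for all such points $\mathbf u,\mathbf u'$.

Let $\mathbf x'$ be a unit vector at distance $\Delta$ from $\mathbf x$. The assignment $f(\langle\mathbf u,\mathbf x\rangle)=\langle\mathbf u,\mathbf x'-\mathbf x\rangle$ is then $C\Delta$-Lipschitz, with $f(0)=0$. Extend it to $\mathbb R$ with the same Lipschitz constant.

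For $\sigma>0$, let $f_\sigma$ be the convolution of $f$ with the $\mathcal N(0,\sigma^2)$ density. Then
$$\|f_\sigma-f\|_\infty\le C\Delta\sigma,\qquad\|f_\sigma^{(l)}\|_\infty\le C\Delta\sigma^{1-l}\quad(1\le l\le N-1).$$
The standard Gaussian density $\varphi$ satisfies $|\varphi(t+iv)|=e^{v^2/2}\varphi(t)$. Hence $f_1$ is entire and $\|f_1\|\le C\Delta$.

Apply Lemma 4 to $R=f_h-f_1$ on the at most $N$ nodes $\langle\mathbf u,\mathbf x\rangle$, $\mathbf u\in A^2$, and put $g=f_1+G$. Then $g=f_h$ on the nodes and $\|g\|\le C\Delta h^{2-N}$. For $\Delta=ch^{N-2}$ we get $\|g\|\le1/4$, and the left side of (2) is at most $C\Delta h\le h^{N-1}=n^{-1/2}$. Lemma 3 completes the proof. ■

To approach this bound, an alphabet must resolve the nearly 1-sparse signals of Step 3, so it needs letters of many different magnitudes. Fix $m\ge3$ and put $K=m^2+m$. Let $\epsilon\le1/(8m)$ be a small positive constant, chosen below. For small $h>0$, put $\tau=-\epsilon h$ and
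$$A_h=\{0\}\cup\{h,2h,\dots,mh\}\cup\{\tau,2\tau,\dots,m\tau\}\cup\{h^2,h^3,\dots,h^{m-1}\}.$$
This alphabet has $3m-1$ letters. We call the last group the *ladder*.

We first estimate a ratio $\eta$ from values $v(a,b)\approx F(a+\eta b)$, known to accuracy $\delta$, where $F$ is unknown. Since $a+\eta b$ is nearly a smooth function of $v(a,b)$, a divided difference of high order gives an approximate linear equation for $\eta$.

**Ratio rule.** Let $\hat\zeta=|v(0,\tau)-v(0,0)|$, and use the first case that applies.

1. If $\hat\zeta\le C_0\delta/h$, return $\hat\eta=0$.
2. If $\hat\zeta\ge6h^{m-1}$, let $\ell$ be the largest ladder letter not exceeding $\hat\zeta/6$, and take
$$T=\{(0,0),(\ell,0)\}\cup\{(ih,j\tau):0\le i\le m,\ 1\le j\le m\}.$$
3. Otherwise take $T=A'\times\{0,\tau\}$, where $A'=A_h\setminus\{h^{m-1}\}$.

In cases 2 and 3, return $\hat\eta=-S_1/S_2$, where
$$\mu_o=\prod_{o'\in T\setminus\{o\}}\frac1{v(o)-v(o')},\qquad S_1=\sum_{(a,b)\in T}\mu_{(a,b)}\,a,\qquad S_2=\sum_{(a,b)\in T}\mu_{(a,b)}\,b .$$
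If a denominator vanishes, return $0$.

**Lemma 8** *There are positive constants $\epsilon,h_0,C_0,C$, depending only on $m$, with the following property. Let $h\le h_0$ and $|\eta|\le2$. Let $F\in C^{K+1}([-2mh,2mh])$ satisfy $\frac12\le F'\le2$ and $|F^{(l)}|\le5\cdot2^ll!$ for $2\le l\le K+1$. Suppose $|v(a,b)-F(a+\eta b)|\le\delta$ for all $a\in A_h$ and $b\in\{0,\tau,\dots,m\tau\}$. Then*
$$|\hat\eta-\eta|\le C\big(\delta/h^2+|\eta|h^K\big),$$
*and $\hat\eta=0$ if $\eta=0$.*

*Proof:* Put $\zeta=\eta\tau$, so that $m|\zeta|\le h/4$ and
$$|\zeta|/2-2\delta\le\hat\zeta\le2|\zeta|+2\delta .$$
Assume $C_0\ge48$ and $h_0\le\epsilon/36$. If $\eta=0$, case 1 applies. Whenever case 1 applies, $|\zeta|\le C\delta/h$, and so $|\eta|\le C\delta/h^2$ as required.

In the remaining cases $\delta<h\hat\zeta/C_0$, which gives $\hat\zeta/3\le|\zeta|\le3\hat\zeta$. For $o=(a,b)\in T$, write $t_o=a+\eta b$. We first check that these points are at least $8\delta$ apart.

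- In case 2, the choice of $\ell$ gives $\ell>h\hat\zeta/6$. This holds also when $\ell=h^2$, because $\hat\zeta/6<h$. Hence
$$h|\zeta|/18\le\ell\le|\zeta|/2,\qquad\delta\le6\ell/C_0.\tag{6}$$
The smallest gap between the points is $\ell\ge8\delta$.
- In case 3, $|\zeta|<18h^{m-1}$, while the letters of $A'$ are at least $\epsilon h^{m-2}\ge2|\zeta|$ apart. The smallest gap is $|\zeta|\ge8\delta$.

It follows in both cases that
$$\frac14\le\frac{v(o)-v(o')}{t_o-t_{o'}}\le4\qquad(o\ne o').\tag{7}$$

Since $|t_o|\le mh+h/4$ and $\delta\le h/8$, each $v(o)$ lies in the range of $F$, and $|F^{-1}(v(o))-t_o|\le2\delta$. The derivatives of $F^{-1}$ of orders $1$ to $K+1$ are bounded by a constant. Also $|T|\le K+2$, because $6m-4\le m^2+m+2$ for $m\ge3$. The sum $\sum_o\mu_oF^{-1}(v(o))$ is a divided difference of order $|T|-1$, so it is bounded by the mean value theorem for divided differences. Therefore
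$$|S_1+\eta S_2|=\Big|\sum_o\mu_ot_o\Big|\le C+2\delta\|\mu\|_1 .\tag{8}$$
As $|\hat\eta-\eta|=|S_1+\eta S_2|/|S_2|$, it remains to bound $|S_2|$ from below.

*Case 2.* The points $t_o$ form $m+1$ groups of width $O(|\zeta|)$, at mutual distances of order $h$. The group at zero has $m+2$ points and each other group has $m$. All distances within a group are of order $|\zeta|$, except the one between $0$ and $\ell$. Put $W=|\zeta|^{-m}h^{-m^2}\ge h^{-K}$. By (7),
$$|\mu_{(0,0)}|\asymp|\mu_{(\ell,0)}|\asymp\frac W\ell,\qquad|\mu_{(0,j\tau)}|\asymp\frac W{|\zeta|},\qquad|\mu_{(ih,j\tau)}|\asymp\frac{W|\zeta|}{h^2}\quad(i\ge1),$$
where the implied constants do not depend on $\epsilon$.

The node $(\ell,0)$ contributes at least $c'W$ in absolute value to $S_1$. The nodes with $a=0$ contribute nothing. The others together contribute at most $C'W|\zeta|/h\le2C'\epsilon W$. We now fix $\epsilon$ so that $|S_1|\ge c'W/2$.

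Since $\|\mu\|_1\le CW/\ell$, (8) gives
$$|S_1+\eta S_2|\le CW(h^K+\delta/\ell).$$
By (6), this is at most $|S_1|/2$ once $h_0$ is small and $C_0$ is large. Hence $|\eta S_2|\ge c'W/4$, and
$$|\hat\eta-\eta|\le C|\eta|(h^K+\delta/\ell).$$
Finally, (6) gives $|\eta|/\ell\le18/(\epsilon h^2)$.

*Case 3.* Here $|\zeta|$ is at most half the smallest gap in $A'$. By (7), every $\mu_{(a,\tau)}$ has the sign of $\zeta$, and
$$|\mu_{(a,0)}|\asymp|\mu_{(a,\tau)}|\asymp|\zeta|^{-1}\prod_{a'\in A'\setminus\{a\}}(a-a')^{-2}.$$
There is thus no cancellation in $S_2$, and $|S_2|\ge ch\|\mu\|_1$. Moreover,
$$\prod_{a'\in A'\setminus\{0\}}a'^2\asymp h^{4m+2\sum_{l=2}^{m-2}l}=h^K ,$$
so the term $a=0$ alone gives $|S_2|\ge c/(|\eta|h^K)$. Dividing (8) by $|S_2|$ gives $|\hat\eta-\eta|\le C(|\eta|h^K+\delta/h)$. ■

We now return to dimension $p$. The average $\bar a$ of the letters of $A_h$ lies in $(0,mh]$. Mix the uniform law on $A_h$, with weight $\epsilon h/(\epsilon h+\bar a)$, and the point mass at $\tau$. The resulting law $P$ is centered and gives each letter probability at least $c$. Draw the entries of $\mathbf U$ independently from $P$, and for $j'\ne j$ define
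$$M_j(a)=\frac{\sum_iy_i\mathbf 1\{u_{ij}=a\}}{nP(a)},\qquad M_{j'j}(a,b)=\frac{\sum_iy_i\mathbf 1\{u_{ij'}=a,\ u_{ij}=b\}}{nP(a)P(b)} .$$
Let $\alpha\ge1$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\alpha}$ all these statistics lie within
$$\delta_0=C_1\sqrt{(\alpha+\log p)/n}$$
of their means. The estimator has three steps.

1. Compute $z_j=(M_j(h)-M_j(0))/h$, and choose $j_0$ maximizing $|z_j|$.
2. Set $\hat\eta_{j_0}=1$. For $j\ne j_0$, obtain $\hat\eta_j$ from the ratio rule with $v=M_{j_0j}/z_{j_0}$ and $\delta=\delta_0/|z_{j_0}|$.
3. Output $\hat{\mathbf x}=\operatorname{sign}(z_{j_0})\,\hat{\boldsymbol\eta}/\|\hat{\boldsymbol\eta}\|_2$.

If $z_{j_0}=0$, output any unit vector. For fixed $m$, the estimator takes $O(np)$ arithmetic operations.

**Theorem 9** *Let $m\ge3$, $K=m^2+m$, $\mathbf x^*\in\mathcal S_k$, $\theta\in\Theta_{K+1}$ and $n\ge Ck(\alpha+\log p)$. Take $h=(k(\alpha+\log p)/n)^{1/(2K+4)}$. With probability at least $1-e^{-\alpha}$, the support of $\hat{\mathbf x}$ is contained in that of $\mathbf x^*$, and*
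$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le C\Big(\frac{k(\alpha+\log p)}n\Big)^{\frac12-\frac1{K+2}} .$$

*Proof:* We work on the event above. The condition on $n$ makes $h$ as small as we need, and
$$\delta_0=C_1h^{K+2}/\sqrt k\le C_1h^{K+2}\|\mathbf x^*\|_\infty .$$

By independence, $\mathbf EM_j(a)=\bar\theta_j(ax_j^*)$ and $\mathbf EM_{j'j}(a,b)=\bar\theta_{j'j}(ax_{j'}^*+bx_j^*)$. Each function $\bar\theta$ has the form $t\mapsto\mathbf E\theta(t+Z)$, where $Z$ is the contribution of the other coordinates. Since $P$ is centered, $\mathbf E|Z|\le mh$. These functions inherit the derivative bounds of $\theta$. With $\nu=\theta'(0)\ge1/4$, they also satisfy
$$|\bar\theta'(t)-\nu|\le24mh\le\nu/20\qquad(|t|\le2mh).$$
Consequently, for every $j$,
$$|z_j-\nu x_j^*|\le\nu|x_j^*|/20+2\delta_0/h\le\nu\|\mathbf x^*\|_\infty/10 .$$
Hence $|x_{j_0}^*|\ge0.8\|\mathbf x^*\|_\infty$ and $z_{j_0}/(\nu x_{j_0}^*)\in[7/8,9/8]$. In particular, $|x_{j_0}^*/z_{j_0}|\le5$.

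For each $j\ne j_0$, Lemma 8 now applies with $F(t)=\bar\theta_{j_0j}(x_{j_0}^*t)/z_{j_0}$ and $\eta=x_j^*/x_{j_0}^*$. It gives $\hat\eta_j=0$ when $x_j^*=0$, and otherwise
$$|x_{j_0}^*\hat\eta_j-x_j^*|\le C(\delta_0/h^2+|x_j^*|h^K).$$
Summing squares over the support,
$$\|x_{j_0}^*\hat{\boldsymbol\eta}-\mathbf x^*\|_2\le C(\sqrt k\,\delta_0/h^2+h^K)\le Ch^K .$$
The vector $\hat{\mathbf x}$ is the normalization of $x_{j_0}^*\hat{\boldsymbol\eta}$, and normalizing at most doubles the error. ■

**Corollary 10** *For $q\ge8$ and $n\ge C_qk\log p$,*
$$c_q\,n^{-\frac12+\frac1{2q^2-2}}\le\inf_{|A|\le q}\mathcal E_\infty^{\rm ad}(A)\le\inf_{|A|\le q}\mathcal E_\infty(A)\le C_q\Big(\frac{k\log p}n\Big)^{\frac12-\frac9{q^2}} .$$

*Proof:* The lower bound is Theorem 7. For the upper bound, use Theorem 9 with $\alpha=3$ and $m=\lfloor(q+1)/3\rfloor$. Then $3m-1\le q$, and $m\ge(q-1)/3$ gives $K+2\ge q^2/9$. ■

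**Remark** For a single ratio $\eta$, the alphabet produces at most $q^2$ points $a+\eta b$, which is the source of the bound in Theorem 7. Case 2 of the ratio rule uses a constant fraction of these points. When $\eta$ is too small for the ladder, case 3 uses only about $2q$ points, but the product of the letters is then small enough to give the same bias.

## 5 Examples

The table lists the optimal exponent of $1/n$ under scaling for three common alphabets, when the link has at least $2q-1$ bounded derivatives.

| Alphabet | Distribution $\pi_A$ | Score $\psi$ | Exponent |
|---|---|---|---|
| $\{-1,1\}$ | $(1,1)/2$ | $(-1,1)$ | $1/3$ |
| $\{-1,0,1\}$ | $(1,4,1)/6$ | $(-3,0,3)$ | $2/5$ |
| $\{-3,-1,1,3\}$ | $(1,9,9,1)/20$ | $(-\frac{11}6,-\frac12,\frac12,\frac{11}6)$ | $3/7$ |

By Theorem 7, the exponent $1/3$ is optimal among all two-letter alphabets. The ternary distribution is the one Achlioptas (2003) proposed for random projections.

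Suppose next that $A$ is the set of zeros of the probabilists' Hermite polynomial of degree $q$. The equation $\omega''(t)=t\omega'(t)-q\omega(t)$ gives $\psi(a)=a$, which is a relation of Stieltjes, and $\pi_A$ is the Gauss–Hermite quadrature rule (Szegő, 1975). In this case (1) is exactly the estimator of Chen & Banerjee (2015). With these entries, their estimator therefore attains the best exponent available to any scheme over any scaled $q$-letter alphabet.

Finally, take $q=32$ and analytic links. Every scaled alphabet has exponent exactly $\frac12-\frac1{126}$, whereas Theorem 9 with $m=11$ gives $\frac12-\frac1{134}$. By Corollary 10, scaling is also strictly suboptimal for every $q\ge36$.

## 6 Conclusions

For sufficiently smooth unknown links, scaling a fixed $q$-letter alphabet loses exactly $1/(4q-2)$ from the Gaussian exponent $1/2$. For analytic links, choosing the shape of the alphabet as well reduces the loss to order $1/q^2$, and this order is optimal. Both upper bounds are attained non-adaptively and in closed form.

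Two gaps remain. We have not determined the constant in the $1/q^2$ law. For scaled alphabets and $r>2q-1$, our non-adaptive bounds agree in $n$ but differ by a factor $d^{1/(4q-2)}$. The results are also asymptotic in nature: the constants in Section 4 depend on $q$, and the alphabet $A_h$ requires a wide dynamic range.
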